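# Mitigating Overoptimization in RLHF Requires Memorization: A Tight Law for Samples, Model Size, and Leakage

Claude

*Autonomous unpublished manuscript*

**Abstract.** An offline RLHF algorithm mitigates overoptimization if it competes with every policy that its data cover. For convex reward classes, Liu et al. (2024) showed that adding an imitation (SFT) loss to DPO achieves this. We prove a converse: for general reward classes, imitation of the training responses is unavoidable, and we determine its cost.

Let $d$ be the log-size of the reward class and $K$ the KL budget. Consider algorithms that use $N$ comparisons, output a model of $B$ nats, and retain $M$ nats about their particular sample. Up to universal constants, the best worst-case suboptimality is
$$\sqrt{d/N}+\sqrt{dK/B}+\big(d^2K/(NM)\big)^{1/4}.$$
Hence every statistically optimal algorithm must memorize $\Omega(KN)$ nats, although the reward itself takes only $d$ nats to describe. On some problems it must reproduce training responses verbatim. A widened version of the DPO+SFT objective attains the optimal model size without any convexity assumption. Finally, under density-ratio coverage, drawing one response of each pair from a known policy reduces the necessary memorization from $\Theta(KN)$ to $O(Kd)$.

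## 1 Introduction

Reinforcement Learning from Human Feedback (RLHF) tunes a language model using pairwise comparisons of responses. A finite dataset leaves many rewards plausible, and optimizing one of them can make the model worse under the true one. This failure is called *overoptimization*. The accepted safeguard is a partial coverage guarantee: the learned policy should be nearly as good as every policy that the data cover (Zhu et al., 2023; Zhan et al., 2023).

Liu et al. (2024) obtained such a guarantee for Regularized Preference Optimization (RPO), which adds a supervised fine-tuning (SFT) loss to the DPO loss of Rafailov et al. (2023). In their implementation, the SFT loss imitates the chosen responses. This raises two concerns. The analysis needs a convex-like reward class, and RPO can fail without one (Huang et al., 2024). Also, the SFT loss trains the model to reproduce responses that may be private or proprietary. One might hope that a better regularizer removes both problems, since a reward from a small class takes few bits to learn. So we ask:

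> *How large must an aligned model be, and how much of its training data must it retain, in order to avoid overoptimization?*

We answer both parts up to constants, for all algorithms and regardless of computation. The obstruction is that a comparison says nothing about what its two responses have in common. Many plausible rewards value that shared content slightly. Keeping the content can be the only way to satisfy all of them.

### 1.1 Our Contributions

**A lower bound for all algorithms.** Suboptimality $\varepsilon$ requires model size $\Omega(dK/\varepsilon^2)$ and memorization $\Omega(d^2K/(\varepsilon^4N))$ (Theorem 5.2). This holds even if the algorithm only has to match the policy that produced its data. At the optimal rate $\varepsilon\asymp\sqrt{d/N}$, both bounds are $\Omega(KN)$. In our construction, this is a constant fraction of the total length of the training responses. The leakage is visible from the model's outputs (Corollary 5.3 and Theorem 5.4).

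**Matching algorithms without convexity.** We apply the RPO objective to an average of $k$ reward models. Every local minimizer satisfies the partial coverage guarantee up to an additive $O(\sqrt{K/k})$, which gives the optimal model size (Theorem 5.5). A randomized variant matches the lower bounds on samples, size and memorization simultaneously (Theorem 5.6).

**A remedy through data collection.** Comparing each logged response with a response from a known policy removes the linear memorization (Theorem 5.7). The table gives the cost of the rate $\sqrt{d/N}$ against policies with bounded density ratio.

| Source of the two responses | Model size | Memorization |
|---|---|---|
| Both from the reference policy (Huang et al., 2024) | $O(d)$ | $O(d)$ |
| One from an unknown policy, one from a known policy | $\Theta(K\sqrt{dN})$ | $O(Kd)$ |
| Both from an unknown policy | $\Theta(KN)$ | $\Theta(KN)$ |

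### 1.2 Related Works

**Offline RLHF under partial coverage.** We use the coverage coefficient of Zhan et al. (2023), as do Liu et al. (2024). Huang et al. (2024) handle nonconvex classes with a single model when the data come from the reference policy. Barla et al. (2026) treat an unknown data policy in the tabular case using ensembles. Running mirror ascent against a pessimistic critic is a standard way to avoid convexity (Xie et al., 2021; Cheng et al., 2022). To our knowledge, this literature has no tight bounds on model size or memorization.

**Imitation with a reward class.** Syed and Schapire (2007) and Joshi et al. (2025) match an arbitrary demonstrator at rate $\sqrt{d/N}$. The latter emphasize that this does not require cloning the demonstrator's distribution. Our main lower bounds also apply to their problem, and show that copying demonstrations can still be necessary.

**Memorization.** Our measure of memorization follows Brown et al. (2021). Feldman et al. (2025) prove trade-offs between it and sample size in classification, and Attias et al. (2024) prove related bounds in convex optimization. Pappu et al. (2024) and Feng et al. (2024) study leakage from particular preference learning methods.

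**Private query release.** Our techniques owe most to this area, since the hard instances contain a one-sided form of synthetic data release. The quantity $dK/\varepsilon^2$ is the analogue of the net and packing bounds of Blum et al. (2013) and Hardt (2011). We use the fingerprinting method (Bun et al., 2014; Dwork et al., 2015). Lyu and Talwar (2024) combine it with exponential tilts of the data distribution to obtain tight bounds for private query release. Here we tilt the distribution of rewards. Our randomized algorithms build on Hardt et al. (2012) and on the stability argument of Feldman and Steinke (2018). They must also use the labels to compete with all covered policies, at no extra leakage.

## 2 Preliminaries of RLHF

A *problem* consists of a prompt space $\mathcal X$ with distribution $d_0$, a finite response space $\mathcal A$, a reference policy $\pi^{\rm ref}$, and a class $\mathcal R$ of rewards $\mathcal X\times\mathcal A\to[0,1]$ with $\log|\mathcal R|\le d$. These are known to the learner, as in Liu et al. (2024). Logarithms are natural. Write
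$$V_f(\pi)=\mathbb E_{x\sim d_0,\,a\sim\pi(\cdot|x)}f(x,a),\qquad \mathrm{KL}(\pi)=\mathbb E_{x\sim d_0}\mathrm{KL}\big(\pi(\cdot|x)\,\|\,\pi^{\rm ref}(\cdot|x)\big).$$

**Preference model.** Let $\Delta f(x,a^1,a^0)=f(x,a^1)-f(x,a^0)$, and let $\sigma$ be the sigmoid. Under reward $r$, response $a^1$ is chosen over $a^0$ with probability $\sigma(\Delta r(x,a^1,a^0))$.

**Learning protocol.** An *instance* is an unknown pair $(\mu,r^\star)$. Here $r^\star\in\mathcal R$, and $\mu$ is a distribution of triples $(x,a^1,a^0)$ with prompt marginal $d_0$. The dataset $\mathcal D$ has $N$ independent triples from $\mu$, labeled according to $r^\star$. Let $a_j^{\rm cho}$ be the $j$-th chosen response, and let $\pi^{\rm cho}$ be its conditional law given the prompt. Let $\mathcal L_{\mathcal D}(r)=N^{-1}\sum_j\mathcal L_j(r)$ be the average negative log-likelihood of the labels. Set
$$\hat b(r)=\frac1N\sum_j r(x_j,a_j^{\rm cho}),\qquad \|f\|_\mu^2=\mathbb E_\mu(\Delta f)^2,\qquad \|f\|_{\mathcal D}^2=\frac1N\sum_j\Delta f(x_j,a^1_j,a^0_j)^2 .$$

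**Performance metric.** Let $\mathrm{Gap}^\pi(\hat\pi)=V_{r^\star}(\pi)-V_{r^\star}(\hat\pi)$. The coverage coefficient $C(\pi)$ is the least $C\ge0$ such that
$$V_{r^\star-r}(\pi)-V_{r^\star-r}(\pi^{\rm cho})\le C\,\|r-r^\star\|_\mu\quad\text{for all }r\in\mathcal R. \tag{1}$$
This is the coefficient of Liu et al. (2024, Assumption 5.2), with the baseline used in their experiments.

For example, suppose both responses are drawn independently from $\pi^{\rm data}$, and $\pi\le2\pi^{\rm data}$. Then $C(\pi)\le\sqrt2$. Indeed, $\pi^{\rm cho}\le2\pi^{\rm data}$ as well, and $\|f\|_\mu^2$ is twice the mean conditional variance of $f$ under $\pi^{\rm data}$.

**Definition 2.1 (Safety).** An algorithm is *$\varepsilon$-safe* if $\mathbb E\,\mathrm{Gap}^\pi(\hat\pi)\le\varepsilon$ for every instance and every $\pi$ with $C(\pi)\le2$ and $\mathrm{KL}(\pi)\le K$.

**Definition 2.2 (Size and memorization).** The *model size* $B$ of an algorithm on a problem is the logarithm of the number of policies it can output. Its *memorization* $M$ is the supremum over instances of the mutual information $I(\hat\pi;\mathcal D)$.

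Training $P$ parameters of $b$ bits each gives $B\le Pb\log 2$, and always $M\le B$. The instance is held fixed in $I(\hat\pi;\mathcal D)$. So $M$ counts only information about the particular sample, and does not charge for learning $\mu$ or $r^\star$.

## 3 A Widened RPO Objective

For $\beta>0$, let $\pi_r=\pi^{\rm ref}e^{r/\beta}/Z_r$, where $Z_r(x)$ is the normalizer. Let $W(r)=\beta\,\mathbb E_{d_0}\log Z_r(x)$. For $r_1,\dots,r_k\in\mathcal R$ with average $\bar r$, consider
$$\eta\,\underbrace{\big(W(\bar r)-\hat b(\bar r)\big)}_{\text{SFT loss of the merged model}}+\underbrace{\frac1k\sum_{t=1}^k\mathcal L_{\mathcal D}(r_t)}_{\text{DPO losses of the members}}. \tag{2}$$
We have $-\beta\log(\pi_r/\pi^{\rm ref})=\beta\log Z_r-r$. So, up to a constant, the first bracket is an unbiased estimate of $\beta$ times the SFT loss of $\pi_{\bar r}$ on chosen responses. For $k=1$, objective (2) is RPO.

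> **Algorithm 1 (Widened RPO).** Find $(r_1,\dots,r_k)$ such that no replacement of a single member by an element of $\mathcal R$ decreases (2). Output $\hat\pi=\pi_{\bar r}$.

**Remark 3.1 (Comparison with Liu et al., 2024).** Applying their theorem to the convex hull of $\mathcal R$ would pay for the covering number of the hull. In (2), each member must fit the labels separately, so the statistical cost stays $d$ for every $k$. Splitting a loss between an average and its members is borrowed from Q-aggregation (Dai et al., 2012).

## 4 Randomized Objectives That Leak Less

With more data than its target accuracy requires, an algorithm should be able to leak less. We achieve this by sampling rewards instead of minimizing over them. To *draw $r$ with energy $H$* means to choose $r\in\mathcal R$ with probability proportional to $e^{-H(r)}$. Fix $\varepsilon$ and put $\lambda=d/\varepsilon$.

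> **Algorithm 2 (Randomized square-root RPO).**
> 1. Draw a pilot $r_0$ with energy $d\varepsilon^{-2}\mathcal L_{\mathcal D}$. Let $S(r)=(\|r-r_0\|_{\mathcal D}^2+\varepsilon^2)^{1/2}$.
> 2. For $t=1,\dots,k=\lceil K/\varepsilon^2\rceil$, set $\pi_t\propto\pi^{\rm ref}\exp(\varepsilon\sum_{s=1}^{t-1}r_s)$. Draw $r_t$ with energy $\lambda F_t$, where $F_t(r)=V_r(\pi_t)-\hat b(r)+4S(r)$.
> 3. Output $\hat\pi=k^{-1}\sum_t\pi_t$.

The square root ensures that the squared influences of the $N$ samples on $S(r)$ sum to $O(1/N)$, for every $r$.

**Anchored data.** We call the data *anchored* if, given $x$, the responses are independent, $a^1$ follows an unknown policy $\pi^{\rm data}$, and $a^0$ follows a known policy $\pi^{\rm anc}$. For example, $\pi^{\rm anc}$ may be $\pi^{\rm ref}$. Write $r^\circ(x,a)=r(x,a)-\mathbb E_{a'\sim\pi^{\rm anc}(\cdot|x)}r(x,a')$.

> **Algorithm 3 (Anchored alignment).**
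> 1. Draw $r_0$ as above. Let $\ell_r=|r^\circ-r_0^\circ|/2\in[0,1]$ and $\hat\ell_r=N^{-1}\sum_j\ell_r(x_j,a_j^1)$.
> 2. For $t=1,2,\dots$, set $\pi_t\propto\pi^{\rm ref}\exp(t\,r_0/8-\sum_{s=1}^{t-1}\ell_{r_s})$. Draw $r_t$ with energy $\lambda\big(16\hat\ell_r-V_{\ell_r}(\pi_t)\big)$, and put $v_t=V_{\ell_{r_t}}(\pi_t)$.
> 3. Stop at the first $T$ with $\sum_{t\le T}v_t\ge4K$ or $T=\lceil K/\varepsilon\rceil$. Output $\hat\pi=T^{-1}\sum_{t\le T}\pi_t$.

## 5 Theoretical Analysis

We work throughout in the following range of parameters. Constants are not optimized.

**Assumption 5.1.** We have $0<\varepsilon\le10^{-3}$, $K\ge3$ is an integer, and $d\ge16\log(K/\varepsilon)$.

### 5.1 Every Safe Algorithm Memorizes

Let $n=\lfloor d/(80000\,\varepsilon^2)\rfloor=\Theta(d/\varepsilon^2)$.

**Theorem 5.2 (Lower bound).** For every $N$ there is a problem, with responses of $K+1$ binary tokens, on which every $\varepsilon$-safe algorithm using $N$ comparisons satisfies
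$$N\ge\frac n4,\qquad B\ge\frac{nK}{32},\qquad M\ge\frac{n^2K}{32N}.$$
This remains true if safety is required only when both responses are drawn independently from some $\pi^{\rm data}$, and only against $\pi=\pi^{\rm data}$.

*Proof.* See Appendices B.1 and B.2. ∎

The reward class in the proof is drawn at random, and it works with probability at least $1-e^{-d/8}$. At $\varepsilon=10^{-3}$, the theorem gives $B>d$. So a method that assigns one fixed policy to each reward in $\mathcal R$ has constant worst-case suboptimality at every sample size, whatever loss it minimizes.

**Corollary 5.3 (Membership inference).** Let $\alpha=n/(4N)$. For every $\varepsilon$-safe algorithm on the problem of Theorem 5.2, there are an instance and a test with the following properties. The test sees a candidate example and one response sampled from $\hat\pi$. It flags a random training example with probability at least $\alpha/4$. It flags a fresh example with probability at most $e^{-\alpha^2K/8}$.

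*Proof.* See Appendix B.2. ∎

At the optimal sample size, $\alpha$ is a constant. The test then detects a constant fraction of the training set with false positive rate $e^{-\Omega(K)}$. On a second problem, safety forces the behavior that an SFT loss is designed to produce.

**Theorem 5.4 (Verbatim reproduction).** There is a problem with responses of $K+1$ binary tokens and uniform $\pi^{\rm ref}$ such that every $\varepsilon$-safe algorithm has an instance on which
$$\mathbb E\bigg[\frac1N\sum_{j=1}^N\hat\pi\big(\text{the first }K\text{ tokens equal those of }a_j^{\rm cho}\,\big|\,x_j\big)\bigg]\ge\frac12 .$$
For $\pi^{\rm ref}$, this quantity equals $2^{-K}$.

*Proof.* See Appendix B.3. ∎

### 5.2 Matching Upper Bounds

For $\delta\in(0,1)$, let $\iota=\sqrt{(2d+\log(7/\delta))/N}$.

**Theorem 5.5 (Suboptimality of Algorithm 1).** On every problem and instance, with probability at least $1-\delta$, every output of Algorithm 1 and every policy $\pi$ satisfy
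$$\mathrm{Gap}^\pi(\hat\pi)\le\beta\,\mathrm{KL}(\pi)+\frac1{2\beta k}+7\eta\,C(\pi)^2+\frac{2\iota^2}{\eta}+2\iota .$$
In particular, let $N\ge16d/\varepsilon^2$, $\delta=e^{-d}$, $\eta=\iota$, $k=\lceil K/\varepsilon^2\rceil$ and $\beta=(kK)^{-1/2}$. Then the algorithm is $18\varepsilon$-safe, with $B\le kd$.

*Proof.* See Appendix C.1. ∎

Thus widened RPO has optimal size. Since $M\le B$, it also has optimal memorization when $N\asymp d/\varepsilon^2$. Algorithm 2 is optimal for all larger $N$ as well.

**Theorem 5.6 (Optimality of Algorithm 2).** On every problem, if $N\ge16d/\varepsilon^2$, then Algorithm 2 is $125\varepsilon$-safe and
$$B\le\frac{2dK}{\varepsilon^2},\qquad M\le\frac{70\,d^2K}{\varepsilon^4N}.$$

*Proof.* See Appendix C.2. ∎

Solving Theorems 5.2 and 5.6 for $\varepsilon$ gives the law stated in the abstract, within the range of Assumption 5.1.

### 5.3 Anchored Data and Known Baselines

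For anchored data, we define safety against all policies with $\pi\le2\pi^{\rm data}$ and $\mathrm{KL}(\pi)\le K$. The comparator in Theorem 5.2 is of this kind, so the two results differ only in how the pairs are collected.

**Theorem 5.7 (Anchoring).** On every problem with anchored data, if $N\ge16d/\varepsilon^2$, then Algorithm 3 is $O(\varepsilon)$-safe and
$$B=O\Big(\frac{dK}{\varepsilon}\Big),\qquad M=O\Big(\frac{d^2K}{\varepsilon^2N}\Big).$$
Conversely, there is a problem with anchored data on which every $\varepsilon$-safe algorithm has $B=\Omega(dK/\varepsilon)$.

*Proof.* See Appendices C.3 and B.4. ∎

Liu et al. (2024, Theorem 5.3) allow a known baseline $\pi^{\rm base}$ in place of $\pi^{\rm cho}$ in (1), and they allow $\mu$ to have any prompt marginal. The size bound persists in that setting, so it is not caused by having to estimate the baseline.

**Proposition 5.8 (Known baseline).** In that setting, there is a problem whose baseline always outputs one fixed response, and on which every $\varepsilon$-safe algorithm has $B=\Omega(dK/\varepsilon^2)$.

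*Proof.* See Appendix B.4. ∎

## 6 Conclusions

For general reward classes and an unknown data policy, avoiding overoptimization at the optimal rate requires a model that stores $\Theta(K)$ nats per training example. The imitation performed by RPO therefore cannot be designed away, and a widened RPO has the least possible size. The leakage can be reduced by collecting more data at fixed accuracy, or by anchoring the comparisons. Two questions remain open: the optimal memorization under anchoring, and whether the same law holds when $d_0$ is unknown.

## A Further Discussions

**Scope of the lower bounds.** The bounds are worst-case over reward classes and data distributions. In the main construction, the two responses share everything on which the candidate rewards disagree, so the labels eliminate no candidate. It also matters that the covered policy need not be optimal. To compete only with a known family $\Pi_0$, such as the greedy policies of $\mathcal R$, one can maximize a pessimistic value over $\Pi_0$, with size $\log|\Pi_0|$.

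**Computation.** All results are statistical. We do not claim that (2) can be optimized efficiently for neural networks, or that the resulting policies can be sampled token by token.

## B Proofs of the Lower Bounds

### B.1 The Common Construction

Let $\mathcal U=\{\pm1\}^K$ and $\mathcal A=\mathcal U\times\{0,1\}$. A response $(u,b)$ consists of a *stem* $u$ and a last token $b$. Let $\pi^{\rm ref}$ be uniform. Since $\log|\mathcal A|\le K$, every policy has $\mathrm{KL}(\pi)\le K$.

Each prompt $x$ has a *topic* $i(x)\in[n]$, which is uniform under $d_0$. Fix Euclidean unit vectors $\psi(u)$ for $u\in\mathcal U$, and fix any $\gamma\in[0,1/2]$. For $w=(w_1,\dots,w_n)$, define
$$r_w(x,(u,b))=\tfrac12\mathbf 1\{\langle w_{i(x)},\psi(u)\rangle>0\}+\gamma b .$$
The class $\mathcal R$ consists of $\lfloor e^d\rfloor$ such rewards, with independent standard Gaussian parameters $w$.

Given a map $z:\mathcal X\to\mathcal U$, the data policy outputs the stem $z(x)$ and a uniform last token. Both responses are drawn independently from it. They share their stem, so **the law of $\mathcal D$ is the same for every $r^\star\in\mathcal R$**.

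Let the comparator $\pi_z$ output $(z(x),1)$. The difference $r^\star-r$ does not depend on $b$, so $C(\pi_z)=0$. When $\gamma=0$, the policies $\pi_z$ and $\pi^{\rm data}$ have the same value. This choice gives the last sentence of Theorem 5.2.

Define $p_i=\mathbb E[\psi(z(x))\mid i(x)=i]$. Let $\hat p_i$ be the mean of $\psi(u)$ when $x$ is a random prompt of topic $i$ and $(u,b)\sim\hat\pi(\cdot|x)$.

**Claim.** Fix a prior on $z$. With probability at least $1-e^{-d/8}$ over $\mathcal R$, every $\varepsilon$-safe algorithm satisfies
$$\mathbb E\,\frac1n\sum_i\langle p_i,\hat p_i\rangle\ge\mathbb E\,\frac1n\sum_i\|p_i\|^2-\frac1{12}. \tag{3}$$

*Proof.* Let $\bar\pi_z=\mathbb E[\hat\pi\mid z]$. This policy does not depend on $r^\star$. Applying safety with each $r\in\mathcal R$ as the truth gives $V_r(\pi_z)-V_r(\bar\pi_z)\le\varepsilon$ for all $r\in\mathcal R$.

Put $\tau=200\varepsilon\le1/5$, so that $n\tau^2\le d/2$. Under $Q_z$, let the $w_i$ be independent with laws $\mathcal N(\tau p_i,I)$. The density of $Q_z$ with respect to the standard Gaussian has second moment $\exp(\tau^2\sum_i\|p_i\|^2)\le e^{d/2}$. With $\Phi$ the normal distribution function, the mean reward under $Q_z$ is
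$$f_z(x,(u,b))=\tfrac12\Phi\big(\tau\langle p_{i(x)},\psi(u)\rangle\big)+\gamma b .$$
Lemma B.1 gives $\mathbb E_z[V_{f_z}(\pi_z)-V_{f_z}(\bar\pi_z)]\le2\varepsilon$. The term $\gamma b$ contributes a nonnegative amount to this difference. Since $|\Phi(t)-\frac12-t/\sqrt{2\pi}|\le|t|^3/(6\sqrt{2\pi})$, we obtain
$$\frac{\tau}{2\sqrt{2\pi}}\bigg(\mathbb E\,\frac1n\sum_i\big(\|p_i\|^2-\langle p_i,\hat p_i\rangle\big)-\frac{\tau^2}{3}\bigg)\le2\varepsilon .$$
Finally, $4\sqrt{2\pi}/200+1/75<1/12$. ∎

### B.2 Proofs of Theorem 5.2 and Corollary 5.3

Take $\psi(u)=u/\sqrt K$ and $P=16(N+n)N^2$. Prompts $x=(i,s,v)$ are uniform on $[n]\times[P]\times[0,1)^K$, with topic $i$. Draw $\theta\in[-1,1]^{n\times K}$ and $\xi\in[0,1)^{P\times K}$ uniformly and independently. Define $z$ by
$$z(i,s,v)_l=+1\iff(v_l+\xi_{sl})\bmod1<(1+\theta_{il})/2 .$$
For every fixed $(\theta,\xi)$, the stem at a random prompt of topic $i$ has independent coordinates with mean vector $\theta_i$. Thus $p_i=\theta_i/\sqrt K$ and $\mathbb E\|p_i\|^2=1/3$. Put $q_i=\sqrt K\,\hat p_i\in[-1,1]^K$ and $G=\sum_i\langle\theta_i,q_i\rangle$. By (3),
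$$\mathbb E\,G\ge nK/4. \tag{4}$$

**Samples.** Given that topic $i$ is absent from $\mathcal D$, the vector $\theta_i$ is centered and independent of $\hat\pi$. So absent topics contribute zero to $\mathbb E\,G$. At most $N$ topics are present, which gives $\mathbb E\,G\le NK$. By (4), $N\ge n/4$.

**Size.** For each fixed policy, $G$ is a centered sub-Gaussian function of $\theta$ with variance proxy $nK$. The maximal inequality over $e^B$ policies gives $\mathbb E\,G\le\sqrt{2nKB}$. By (4), $B\ge nK/32$.

**Memorization.** Let $i_j$ and $u_j$ be the topic and stem of example $j$, and set
$$Y=\sum_{j=1}^N\langle q_{i_j},u_j-\theta_{i_j}\rangle .$$
First consider an idealized experiment. In it, given $\theta$ and all the prompts, the coordinates $u_{jl}$ are independent with means $\theta_{i_jl}$. Let $N_i$ count the examples of topic $i$, and let $U_{il}=\sum_{j:i_j=i}u_{jl}$. The Beta posterior gives $\mathbb E[\theta_{il}\mid\mathcal D]=U_{il}/(N_i+2)$. Since $q$ and $\theta$ are independent given $\mathcal D$,
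$$\mathbb E\big[q_{il}(U_{il}-N_i\theta_{il})\big]=\mathbb E\Big[q_{il}\,\frac{2U_{il}}{N_i+2}\Big]=2\,\mathbb E[q_{il}\theta_{il}].$$
Summing over $i$ and $l$ gives $\mathbb E[Y-2G]=0$ in the idealized experiment.

In the actual experiment, averaging over $\xi$ gives exactly this conditional law whenever the indices $s_1,\dots,s_N$ are distinct. So the two laws of $(\theta,\mathcal D,\hat\pi)$ are within total variation distance $N^2/P$. Also $|Y-2G|\le2(N+n)K$. Hence in the actual experiment, by (4),
$$\mathbb E\,Y\ge nK/2-4(N+n)KN^2/P\ge nK/4 . \tag{5}$$

Fix $(\theta,\xi)$ with $\mathbb E[Y\mid\theta,\xi]\ge nK/4$, and fix any $r^\star\in\mathcal R$. This specifies an instance. If $q$ is held fixed and the dataset is drawn afresh, Hoeffding's lemma gives $\log\mathbb E\,e^{tY}\le t^2NK/2$. As in Xu and Raginsky (2017), the Donsker–Varadhan inequality then gives
$$t\,nK/4\le I(\hat\pi;\mathcal D)+t^2NK/2\quad\text{for all }t>0 .$$
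Taking $t=n/(4N)$ yields $M\ge n^2K/(32N)$. This proves Theorem 5.2. ∎

**The test.** Use the same instance. Given a candidate with topic $i$ and stem $u$, sample a stem $u'$ from $\hat\pi$ at a fresh prompt of topic $i$. Flag the candidate if $\langle u',u-\theta_i\rangle\ge\alpha K/2$.

For a random training example, this score has mean at least $\alpha K$ and never exceeds $2K$. So the example is flagged with probability at least $\alpha/4$. For a fresh example, $u$ is independent of $u'$ given $i$, and Hoeffding's inequality bounds the probability by $e^{-\alpha^2K/8}$. This proves Corollary 5.3. ∎

### B.3 Proof of Theorem 5.4

Take $\mathcal X=[n]$, let the vectors $\psi(u)$ be orthonormal, and draw $z$ uniformly from $\mathcal U^n$. Let $e_i\in[0,1]$ be the probability that $\hat\pi(\cdot|i)$ produces a stem other than $z(i)$. Inequality (3) says that $\mathbb E\sum_ie_i\le n/12$.

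Given that prompt $i$ is absent from $\mathcal D$, the mean of $e_i$ is $1-2^{-K}\ge7/8$. Hence $\frac78(n-N)\le n/12$, which implies $n\le2N$.

Let $N_i$ count the occurrences of prompt $i$. Then $\mathbb E\sum_iN_i^2\le N+N^2/n$. By Cauchy–Schwarz and $e_i^2\le e_i$,
$$\mathbb E\sum_i\frac{N_i}{N}e_i\le\sqrt{\Big(\frac1N+\frac1n\Big)\frac n{12}}\le\frac12 .$$
Some $z$ therefore satisfies the claim. ∎

### B.4 Proofs of the Converse in Theorem 5.7 and of Proposition 5.8

In both constructions we choose a new $n$ and let $d_0$ be uniform on $[n]$. Let $\mathcal A=\mathcal U\cup\{\bot\}$ with uniform $\pi^{\rm ref}$, and let every reward vanish at $\bot$. Draw $z$ uniformly from $\mathcal U^n$, and let $\pi_z$ output $z_i$ at prompt $i$. Put $\tau=8\varepsilon$. The class $\mathcal R$ is sampled as in Lemma B.1, from a law $Q$ specified below.

**Anchored data.** Take $n=\lfloor d/(4\tau)\rfloor$ and $\pi^{\rm data}=\pi_z$, and let $\pi^{\rm anc}$ always output $\bot$. Under $Q$, the values $r(i,u)$ are independent Bernoulli$(1-\tau)$ variables. Let $Q_z$ be $Q$ conditioned on $r(i,z_i)=1$ for all $i$. Its density has second moment $(1-\tau)^{-n}\le e^{2n\tau}\le e^{d/2}$.

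**Known baseline.** Take $n=\lfloor d/(64\tau^2)\rfloor$, and let $\pi^{\rm base}$ always output $\bot$. Under $Q$, the values $r(i,u)$ are independent fair bits. For each $z\in\mathcal U^n$, add a prompt $x_z$ with $r(x_z,u)=n^{-1}\sum_ir(i,z_i)$ for all $u\in\mathcal U$.

Let $\mu$ be the point mass at $(x_z,u_0,\bot)$, for a fixed stem $u_0$. The left side of (1) for $\pi_z$, with baseline $\pi^{\rm base}$, equals $\Delta(r^\star-r)(x_z,u_0,\bot)$. So $C(\pi_z)\le1$.

Let $Q_z$ be $Q$ conditioned on $\sum_ir(i,z_i)=h$, where $h=\lceil(\frac12+\tau)n\rceil\le(\frac12+2\tau)n$. By the method of types, this event has probability at least $(n+1)^{-1}e^{-4n(h/n-1/2)^2}$. Assumption 5.1 gives $n+1\le d/\varepsilon^2\le e^{d/4}$. So the density has second moment at most $(n+1)e^{16n\tau^2}\le e^{d/2}$.

**Conclusion in both cases.** All rewards in the support of $Q_z$ induce the same law of $\mathcal D$. Let $\bar\pi_z$ be the mean output under that law. Safety then gives the hypothesis of Lemma B.1. The mean reward satisfies $f_z(i,z_i)\ge f_z(i,a)+\tau$ for every $a\ne z_i$. The lemma therefore gives
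$$\tau\,\mathbb E\,\frac1n\sum_i\big(1-\hat\pi(z_i|i)\big)\le2\varepsilon .$$
So $\mathbb E\sum_i\hat\pi(z_i|i)\ge3n/4$, and Lemma B.2 gives $B\ge nK/4$. Substituting the two values of $n$ proves both statements. ∎

### B.5 Technical Lemmas

**Lemma B.1 (Change of measure).** Suppose that $\log|\mathcal A|\le K$ and that topics are uniform on $[n]$ under $d_0$. Let $Q$ be a law on parameters $w$ of rewards $r_w:[n]\times\mathcal A\to[0,1]$. Let $z$ be random, and let $Q_z$ have a density $\omega_z$ with respect to $Q$ such that $\mathbb E_Q\,\omega_z^2\le e^{d/2}$. Put $f_z=\mathbb E_{w\sim Q_z}r_w$.

Form $\mathcal R$ from $m=\lfloor e^d\rfloor$ independent draws $w^1,\dots,w^m\sim Q$, independent of $z$. With probability at least $1-e^{-d/8}$, the class has the following property. If policies $\pi_z,\bar\pi_z$ satisfy
$$V_{r_{w^s}}(\pi_z)-V_{r_{w^s}}(\bar\pi_z)\le\varepsilon\quad\text{for all }z,s\text{ with }\omega_z(w^s)>0,$$
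then $\mathbb E_z[V_{f_z}(\pi_z)-V_{f_z}(\bar\pi_z)]\le2\varepsilon$.

*Proof.* Let $\hat f_z=m^{-1}\sum_s\omega_z(w^s)r_{w^s}$ and $\bar\omega_z=m^{-1}\sum_s\omega_z(w^s)$. A weighted sum of the hypotheses gives $V_{\hat f_z}(\pi_z)-V_{\hat f_z}(\bar\pi_z)\le\varepsilon\bar\omega_z$. Hence $V_{f_z}(\pi_z)-V_{f_z}(\bar\pi_z)\le\varepsilon+E_z$, where
$$E_z=|\bar\omega_z-1|+\frac2n\sum_i\max_a|\hat f_z(i,a)-f_z(i,a)| .$$
The error $E_z$ does not depend on the policies.

Fix $z$ and put $\rho=(e^{d/2}/m)^{1/2}\le\sqrt2\,e^{-d/4}$. Then $\mathbb E|\bar\omega_z-1|\le\rho$. By symmetrization and the maximal inequality for Rademacher sums,
$$\mathbb E\max_a|\hat f_z(i,a)-f_z(i,a)|\le\frac2m\,\mathbb E\sqrt{2\log(2|\mathcal A|)\sum_s\omega_z(w^s)^2}\le2\rho\sqrt{2\log(2|\mathcal A|)} .$$
Thus $\mathbb E_{\mathcal R}\mathbb E_zE_z\le10\sqrt K\,e^{-d/4}\le\varepsilon e^{-d/8}$, by Assumption 5.1. Markov's inequality finishes the proof. ∎

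**Lemma B.2 (Counting).** Let $z$ be uniform on $\mathcal U^n$, and let $\hat\pi$ take values in a fixed set of $e^B$ policies. If $\mathbb E\sum_i\hat\pi(z_i|i)\ge3n/4$, then $B\ge nK/4$.

*Proof.* Put $t=K\log2$. For a fixed $\pi$, convexity gives $\mathbb E\,e^{t\pi(z_i|i)}\le1+2^{-K}(e^t-1)\le2$. By independence and Jensen's inequality, $t\,\mathbb E\max_\pi\sum_i\pi(z_i|i)\le B+n\log2$. So $B\ge n(3K/4-1)\log2\ge nK/4$. ∎

## C Proofs of the Upper Bounds

Let $\mathcal E$ be the event of Lemma C.1. When $\delta=e^{-d}$ and $N\ge16d/\varepsilon^2$, we have $\iota\le\varepsilon/2$. We use this value of $\delta$ in C.2 and C.3.

### C.1 Proof of Theorem 5.5

Fix $t$ and let $g_t=r^\star-r_t\in[-1,1]$. By Hoeffding's lemma,
$$W(\bar r+g_t/k)-W(\bar r)=\beta\,\mathbb E_x\log\mathbb E_{\hat\pi}\,e^{g_t/(\beta k)}\le\frac{V_{g_t}(\hat\pi)}k+\frac1{2\beta k^2}.$$
Replacing $r_t$ by $r^\star$ does not decrease (2). Therefore
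$$-V_{g_t}(\hat\pi)\le\frac1{2\beta k}-\hat b(g_t)-\frac{\mathcal L_{\mathcal D}(r_t)-\mathcal L_{\mathcal D}(r^\star)}\eta .$$
On $\mathcal E$, inequality (1) and parts (a) and (b) of Lemma C.1 give
$$V_{g_t}(\pi)-V_{g_t}(\hat\pi)\le\frac1{2\beta k}+C(\pi)\|g_t\|_\mu-\frac{\|g_t\|_\mu^2}{28\eta}+\frac{2\iota^2}\eta+2\iota .$$
The two terms involving $\|g_t\|_\mu$ sum to at most $7\eta\,C(\pi)^2$.

The policy $\hat\pi$ maximizes $V_{\bar r}-\beta\,\mathrm{KL}$, so $V_{\bar r}(\pi)-V_{\bar r}(\hat\pi)\le\beta\,\mathrm{KL}(\pi)$. Since $r^\star=\bar r+k^{-1}\sum_tg_t$, averaging over $t$ proves the bound. With the stated parameters, the expected gap is at most $1.5\varepsilon+32\iota+e^{-d}\le18\varepsilon$. The output is determined by $k$ elements of $\mathcal R$, so $B\le kd$. ∎

### C.2 Proof of Theorem 5.6

The output is determined by $r_1,\dots,r_k$, so $B\le kd\le2dK/\varepsilon^2$.

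**The pilot.** By Lemma C.2, $\mathbb E[\mathcal L_{\mathcal D}(r_0)\mid\mathcal D]\le\mathcal L_{\mathcal D}(r^\star)+\varepsilon^2$. On $\mathcal E$, parts (b) and (c) of Lemma C.1 then give
$$\mathbb E\big[\|r_0-r^\star\|_\mu^2\mid\mathcal D\big]\le84\varepsilon^2,\qquad\mathbb E\big[\|r_0-r^\star\|_{\mathcal D}^2\mid\mathcal D\big]\le172\varepsilon^2. \tag{6}$$
In particular, $\mathbb E[S(r^\star)\mid\mathcal D]\le14\varepsilon$ on $\mathcal E$.

**Safety.** Let $C(\pi)\le2$ and $\mathrm{KL}(\pi)\le K$, and write $g_t=r^\star-r_t$. On $\mathcal E$, by (1), parts (a) and (c) of Lemma C.1, and the triangle inequality,
$$V_{g_t}(\pi)-\hat b(g_t)\le2\|g_t\|_\mu+2\varepsilon\le4\|g_t\|_{\mathcal D}+8\varepsilon\le4S(r_t)+4S(r^\star)+8\varepsilon .$$
By the definition of $F_t$,
$$\hat b(g_t)-V_{g_t}(\pi_t)=F_t(r_t)-F_t(r^\star)-4S(r_t)+4S(r^\star).$$
Adding these two relations gives
$$\mathrm{Gap}^\pi(\pi_t)\le\big[V_{r_t}(\pi)-V_{r_t}(\pi_t)\big]+\big[F_t(r_t)-F_t(r^\star)\big]+8S(r^\star)+8\varepsilon .$$
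By the regret bound for exponential weights, applied at each prompt, the first brackets sum to at most $K/\varepsilon+k\varepsilon/8\le9k\varepsilon/8$. Each second bracket has conditional mean at most $d/\lambda=\varepsilon$, by Lemma C.2. Including the failure probability of $\mathcal E$,
$$\mathbb E\,\mathrm{Gap}^\pi(\hat\pi)\le(9/8+1+112+8)\varepsilon+e^{-d}\le125\varepsilon .$$

**Memorization.** We apply Lemma C.3. For the pilot, take
$$h_{0j}(r)=\frac{d}{\varepsilon^2N}\big(\mathcal L_j(r)-\mathcal L_j(r^\star)\big).$$
The logistic loss is 1-Lipschitz in $\Delta r$. So $h_{0j}\le2d/(\varepsilon^2N)\le1$. By (6) and the bound $\|r_0-r^\star\|_{\mathcal D}^2\le4$ outside $\mathcal E$,
$$\mathbb E\sum_jh_{0j}(r_0)^2\le\frac{d^2}{\varepsilon^4N}\,\mathbb E\|r_0-r^\star\|_{\mathcal D}^2\le\frac{173\,d^2}{\varepsilon^2N}. \tag{7}$$

For $t\ge1$, let $c_j=\Delta(r-r_0)(x_j,a_j^1,a_j^0)\in[-2,2]$. Put $S_j(r)=(S(r)^2-c_j^2/N)^{1/2}\ge\varepsilon$, which does not depend on example $j$ once $r_0$ is fixed. Take
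$$h_{tj}(r)=\lambda\Big(4\big(S(r)-S_j(r)\big)-r(x_j,a_j^{\rm cho})/N\Big).$$
We have $S-S_j=c_j^2/(N(S+S_j))\le2/(N\varepsilon)$. So $h_{tj}\le8d/(\varepsilon^2N)\le1$. Moreover,
$$\sum_j(S-S_j)^2\le\frac{\sum_jc_j^4}{N^2S^2}\le\frac4N .$$
The two terms of $h_{tj}$ have opposite signs, so $\sum_jh_{tj}^2\le65\lambda^2/N$. Lemma C.3 now gives
$$M\le\frac{(173+65k)\,d^2}{\varepsilon^2N}\le\frac{70\,d^2K}{\varepsilon^4N}.\qquad∎$$

### C.3 Proof of the Upper Bound in Theorem 5.7

Let $k=\lceil K/\varepsilon\rceil$. The output is determined by at most $k+1$ elements of $\mathcal R$, so $B\le(k+1)d$.

**Safety.** By Lemmas C.1 and C.2, except with probability $(k+2)e^{-d}\le\varepsilon$, the event $\mathcal E$ holds and every draw has energy within $2d$ of the minimum. We work on this event.

Part (b) of Lemma C.1 gives $\|r_0-r^\star\|_\mu\le11\varepsilon$. By Jensen's inequality over the anchor response, $V_{\ell_{r^\star}}(\pi^{\rm data})\le5.5\varepsilon$. Using $\pi\le2\pi^{\rm data}$ and part (d), we get
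$$V_{\ell_{r^\star}}(\pi)\le11\varepsilon,\qquad\hat\ell_{r^\star}\le12\varepsilon,\qquad V_{\ell_{r_t}}(\pi)\le4\hat\ell_{r_t}+\varepsilon .$$
Comparing the energies of $r_t$ and $r^\star$ gives $V_{\ell_{r^\star}}(\pi_t)\le v_t-16\hat\ell_{r_t}+194\varepsilon$. Centering a reward does not change differences of values. Hence
$$\begin{aligned}\mathrm{Gap}^\pi(\pi_t)&\le V_{r_0}(\pi)-V_{r_0}(\pi_t)+2V_{\ell_{r^\star}}(\pi)+2V_{\ell_{r^\star}}(\pi_t)\\&\le V_{r_0}(\pi)-V_{r_0}(\pi_t)+2v_t-32\hat\ell_{r_t}+410\varepsilon .\end{aligned} \tag{8}$$

Define the potential $\Psi_t=\mathbb E_x\log\mathbb E_{\pi^{\rm ref}}\exp(t\,r_0/8-\sum_{s=1}^t\ell_{r_s})$, with $\Psi_0=0$. By Jensen's inequality and $e^{-y}\le1-y/2$ on $[0,1]$,
$$\Psi_t-\Psi_{t-1}=\mathbb E_x\log\mathbb E_{\pi_t}e^{-\ell_{r_t}}-\mathbb E_x\log\mathbb E_{\pi_t}e^{-r_0/8}\le-\frac{v_t}2+\frac{V_{r_0}(\pi_t)}8 .$$
The Donsker–Varadhan inequality gives $\Psi_T\ge\sum_{t\le T}\big(V_{r_0}(\pi)/8-V_{\ell_{r_t}}(\pi)\big)-K$. Therefore
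$$\sum_{t\le T}\big(V_{r_0}(\pi)-V_{r_0}(\pi_t)\big)\le8K+\sum_{t\le T}\big(32\hat\ell_{r_t}+8\varepsilon-4v_t\big).$$
Together with (8), this gives
$$\sum_{t\le T}\mathrm{Gap}^\pi(\pi_t)\le8K+418\,T\varepsilon-2\sum_{t\le T}v_t .$$
Under either stopping condition, the right side is at most $426\,T\varepsilon$. So the algorithm is $427\varepsilon$-safe.

**Memorization.** Apply Lemma C.3, treating the pilot as in (7). For $t\ge1$, take $h_{tj}(r)=16\lambda\,\ell_r(x_j,a^1_j)/N\le1$. Then $\sum_jh_{tj}(r)^2\le256\lambda^2\hat\ell_r/N$.

In each round, the energy of $r_0$ is zero. So Lemma C.2 shows that $16\hat\ell_{r_t}-v_t$ has conditional mean at most $\varepsilon$. The event $\{t\le T\}$ is determined before round $t$, and $\sum_{t\le T}v_t\le4K+1$. Hence
$$\mathbb E\sum_{t\le T}16\hat\ell_{r_t}\le4K+1+k\varepsilon\le6K .$$
It follows that $M\le(173+96K)\,d^2/(\varepsilon^2N)$. ∎

### C.4 Technical Lemmas

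**Lemma C.1 (Uniform concentration).** With probability at least $1-\delta$, the following hold for all $r\in\mathcal R$, where $g=r-r^\star$.

- (a) $|\hat b(r)-V_r(\pi^{\rm cho})|\le\iota$.
- (b) $\mathcal L_{\mathcal D}(r)-\mathcal L_{\mathcal D}(r^\star)\ge\|g\|_\mu^2/28-2\iota^2$.
- (c) $\|g\|_\mu^2\le2\|g\|_{\mathcal D}^2+8\iota^2$ and $\|g\|_{\mathcal D}^2\le2\|g\|_\mu^2+4\iota^2$.
- (d) For anchored data and every choice of $r_0\in\mathcal R$, we have $V_{\ell_r}(\pi^{\rm data})\le2\hat\ell_r+2\iota^2$ and $\hat\ell_r\le2V_{\ell_r}(\pi^{\rm data})+\iota^2$.

*Proof.* There are at most $7e^{2d}$ one-sided inequalities. It suffices to show that each fails with probability at most $e^{-N\iota^2}$. Part (a) is Hoeffding's inequality.

For (b), put $\kappa=|\sigma(\Delta r)-\sigma(\Delta r^\star)|$. The Hellinger affinity of the two label laws is at most $1-\kappa^2/2$. Therefore
$$\mathbb E\exp\Big(-\tfrac N2\big(\mathcal L_{\mathcal D}(r)-\mathcal L_{\mathcal D}(r^\star)\big)\Big)\le\exp\big(-\tfrac N2\,\mathbb E_\mu\kappa^2\big).$$
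Since $(\sigma')^2\ge1/28$ on $[-1,1]$, Markov's inequality gives (b).

For (c) and (d), let $X\in[0,1]$. Convexity gives $\mathbb E\,e^{-X}\le e^{-\mathbb EX/2}$ and $\mathbb E\,e^X\le e^{2\mathbb EX}$. So the mean $\bar X$ of $N$ independent copies violates each of $\mathbb EX\le2\bar X+2\iota^2$ and $\bar X\le2\mathbb EX+\iota^2$ with probability at most $e^{-N\iota^2}$. Apply this to $X=(\Delta g)^2/4$ and to $X=\ell_r(x,a^1)$. ∎

**Lemma C.2 (Accuracy of a draw).** If $r$ is drawn with energy $H$, then $\mathbb E\,H(r)\le\min H+d$ and $\mathbb P(H(r)>\min H+2d)\le e^{-d}$.

*Proof.* Normalize so that $\min H=0$. Each $r$ then has probability $P(r)\le e^{-H(r)}$. So $\mathbb E\,H(r)$ is at most the entropy of $P$, which is at most $d$. A union bound gives the second claim. ∎

**Lemma C.3 (Information of adaptive draws; after Feldman and Steinke, 2018).** Let $r_0,\dots,r_T$ be drawn in turn, with energies $H_t$ that depend on $\mathcal D$ and on the earlier draws. Let $T$ be a bounded stopping time of the draws. Suppose there are functions $h_{tj}\le1$ such that, for fixed earlier draws, $H_t-h_{tj}$ depends on example $j$ only through a term constant in $r$. Then
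$$I(r_0,\dots,r_T;\mathcal D)\le\mathbb E\sum_{t\le T}\sum_{j=1}^Nh_{tj}(r_t)^2 .$$

*Proof.* Write $\mathbf r$ for the sequence of draws and $\mathcal D_j$ for example $j$. The examples are independent, so the chain rule gives $I(\mathbf r;\mathcal D)\le\sum_jI(\mathbf r;\mathcal D_j\mid\mathcal D_{-j})$.

Let $P$ be the law of $\mathbf r$ given $\mathcal D$. Let $P^j$ be its law when the energies $H_t-h_{tj}$ are used instead. Since $P^j$ does not depend on $\mathcal D_j$, we have $I(\mathbf r;\mathcal D_j\mid\mathcal D_{-j})\le\mathbb E\,\mathrm{KL}(P\|P^j)$.

Given the earlier draws, the divergence between the two laws of the $t$-th draw equals $\log\mathbb E_Pe^{h_{tj}}-\mathbb E_Ph_{tj}$. This is at most $\mathbb E_Ph_{tj}^2$, because $e^h\le1+h+h^2$ for $h\le1$. The chain rule for KL divergence completes the proof. ∎
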